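# Adaptive RLS Algorithms Under Conditional Excitation—Exact Worst-Case $L^p$ Rate and Sharp Moment Condition for Noise-Free Data

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The RLS algorithm with a variable forgetting factor bounded away from 1 is studied for noise-free data and a constant parameter. Bittanti and Campi proved exponential mean-square convergence for exciting $\phi$-mixing observation vectors $\varphi(t)$ with bounded fourth moments. Here mixing is replaced by a conditional small-ball condition, which their hypotheses imply. The fourth moment is replaced by $E\exp(c\sqrt{\ln^+\|\varphi(t)\|})$, which may grow subexponentially in time. Exponential convergence is proven in every $L^p$, $p<\infty$. The worst-case rate is found exactly whenever the moment bound exceeds an explicit constant. With two or more parameters, the order $\sqrt{\ln}$ in the moment condition cannot be lowered. For shift-invariant classes whose $\phi$-mixing coefficients vanish uniformly, at any speed, a necessary and sufficient excitation condition is obtained with no moment assumption.**

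## I. Introduction

The recursive least squares (RLS) algorithm with forgetting converges exponentially when every time window of fixed length carries information in all directions of the parameter space; see [2], and [3], [4] for recent extensions. Random observation vectors seldom have this property on every sample path. One then needs to know which probabilistic hypotheses can replace it, and what rate they guarantee.

The algorithm considered is that of Bittanti and Campi [1]:

$$\epsilon(t)=y(t)-\varphi(t)'\hat\vartheta(t-1)\tag{1a}$$

$$r(t)=\varphi(t)'P(t-1)\varphi(t)\tag{1b}$$

$$K(t)=\frac{P(t-1)\varphi(t)}{1+r(t)}\tag{1c}$$

$$\hat\vartheta(t)=\hat\vartheta(t-1)+K(t)\epsilon(t)\tag{1d}$$

$$P(t)=\frac1{\mu(t)}\left[P(t-1)-\frac{P(t-1)\varphi(t)\varphi(t)'P(t-1)}{1+r(t)}\right].\tag{1e}$$

The matrix $P(0)>0$ is fixed and deterministic. The forgetting factor is any random sequence with

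$$0<\mu(t)\le\mu_1<1.\tag{1f}$$

The data satisfy

$$y(t)=\varphi(t)'\vartheta^\circ,\qquad\vartheta^\circ\in\mathbb R^n.\tag2$$

Theorem 2 of [1] gives exponential $L^2$ convergence under three hypotheses: $E[\varphi(t)\varphi(t)']\ge aI$, bounded fourth moments, and joint $\phi$-mixing of $\varphi(\cdot)$ and $\mu(\cdot)$ with summable square roots of the coefficients. The factor $\mu(t)$ is also kept away from zero. ARMA observations are left there as an open problem.

Later work turned to tracking in the presence of noise and drift [5]–[7]; a survey is given in [8]. In particular, Guo [7] introduced a conditional excitation condition on the normalized vectors $\varphi/(1+\|\varphi\|^2)^{1/2}$. It covers exciting $\phi$-mixing signals and many stable linear models, but it can fail for integrated signals. For ordinary least squares, Simchowitz *et al.* [9] combined a conditional small-ball condition with a covering of the unit sphere. The cost of that covering increases with the dimension and with the size of the data. Explosive linear systems are treated in [10] under a regularity condition on the system matrix. To the author's knowledge, none of this work determines the optimal rate of (1), or the weakest moment condition, under conditional excitation.

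This note determines both. Suppose that, given the past, any fixed direction is left unexcited by the next $s$ observations with probability at most $q<1$. The following results are obtained.

- If $E\exp(c\sqrt{\ln^+\|\varphi(t)\|})$ grows subexponentially for some $c>0$, then (1) converges exponentially in every $L^p$, $p<\infty$. The rate is explicit, and it is the exact worst-case rate once the moment bound exceeds an explicit constant (Theorem 2).
- If $\ln^+E\|\varphi(t)\|^\gamma=o(t^2)$ for some $\gamma>0$, the rate is at most $\max\{\mu_1^p,q^{1/s}\}$ in every dimension. This covers the classes of [1], and also ARMA signals with nondegenerate i.i.d. innovations and some finite moment, whether stable or not (Corollary 1).
- For $n\ge2$, the order $\sqrt{\ln}$ is optimal. Almost sure convergence has a sharp growth threshold of the form $\ln\|\varphi(t)\|\sim\kappa_*t^2$ (Theorem 3).

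For shift-invariant, uniformly $\phi$-mixing classes, moments can be dropped altogether, and a small-ball condition is necessary and sufficient (Theorem 4).

The upper bounds avoid coverings and follow the growth of the determinant of the information matrix. This device is classical [11]. The additional observation is that, because of forgetting, a run of $j$ blocks without progress forces the logarithm of the determinant to grow like $j^2$, unless excitation is unusually rare.

Section II introduces the excitation condition and verifies it for several families of processes. Section III contains the convergence theorems. Three auxiliary lemmas are proven in the Appendix.

## II. A Conditional Notion of Persistent Excitation

### A. The Small-Ball Notion

Let $\varphi(t)$, $t=1,2,\dots$, be adapted to a filtration $\{\mathfrak F_t,\ t\ge0\}$. Given an integer $s\ge1$, a level $\alpha>0$ and a unit vector $x$, put

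$$S(x,t)=\{|x'\varphi(i)|<\alpha\ \text{ for } i=t+1,\dots,t+s\}.$$

*Definition 1:* Let $0<q<1$. The process $\varphi(\cdot)$ is *$(s,\alpha,q)$-exciting* if, for every deterministic unit vector $x$ and every $t\ge0$,

$$\Pr(S(x,t)\mid\mathfrak F_t)\le q\quad\text{a.s.}\tag3$$

This is a variant of the block martingale small-ball condition of [9]. It concerns one direction at a time, so the $s$ observations need not span $\mathbb R^n$.

As in [1], the $\phi$-mixing coefficients of $\varphi(\cdot)$ are

$$\rho_m=\sup_t\ \sup_{A\in\sigma(\varphi(i),\,i\ge t+m)}\operatorname{ess\,sup}\big|\Pr(A\mid\varphi(1),\dots,\varphi(t))-\Pr(A)\big|.$$

They are nonincreasing in $m$. For $a>0$, denote by $\mathfrak M(a,b,d)$ the class of processes with

$$E[\varphi(t)\varphi(t)']\ge aI,\qquad E\|\varphi(t)\|^4\le b\quad\forall t,\qquad\sum_{m\ge1}\rho_m^{1/2}<d.$$

This is the class of [1], with the mixing requirement on $\mu(\cdot)$ removed.

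### B. Persistent Excitation of Mixing and Filtered Processes

*Theorem 1:*

1) Suppose that $\rho_m\to0$ and that, for some $s$, $\alpha$ and $q_0\in(0,1)$,

$$\Pr(S(x,t))\le q_0\qquad\text{for all unit }x\text{ and all }t\ge0.\tag4$$

Then $\varphi(\cdot)$ is $(s+m-1,\alpha,q_0+\rho_m)$-exciting for every $m$ with $q_0+\rho_m<1$.

2) Every process in $\mathfrak M(a,b,d)$ is $(s,\sqrt a/2,3/4)$-exciting, with a common $s\le3(1+2d)b/a^2$.

3) Let $w(t)$ be adapted, identically distributed random vectors, with $w(t)$ independent of $\mathfrak F_{t-1}$. Assume that their law is not concentrated on an affine hyperplane, and let $q_w$ be the supremum of the masses of affine hyperplanes. Suppose that

$$\varphi(t)=f(t)+\sum_{j=0}^{s-1}G_jw(t-j),\qquad t\ge s,\tag5$$

where $f(t)$ is $\mathfrak F_{t-s}$ measurable and the deterministic matrix $[G_0\ \cdots\ G_{s-1}]$ has rank $n$. Then $q_w<1$, and for every $q\in(q_w,1)$ the process is $(s,\alpha,q)$-exciting for some $\alpha>0$.

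*Proof:* In 1) and 2) take the natural filtration. Statement 1) follows by applying the definition of $\rho_m$ to $S(x,t+m-1)$.

For 2), the Paley–Zygmund inequality gives

$$\Pr\big(|x'\varphi(i)|\ge\sqrt a/2\big)\ge\frac{a^2}{2b}.$$

Let $Z$ count these events over $L=\lceil2(1+2d)b/a^2\rceil$ consecutive instants. Then $EZ\ge1+2d$. The covariance of two of the indicators at lag $m$ is at most $\rho_m$ times the mean of the earlier one. Hence $\operatorname{Var}Z\le(1+2d)EZ$, and

$$\Pr(Z=0)\le\frac{\operatorname{Var}Z}{\operatorname{Var}Z+(EZ)^2}\le\frac12 .$$

Monotonicity gives $m\rho_m^{1/2}<d$, so $\rho_m\le1/4$ for $m=\lceil2d\rceil$. As in 1), condition (3) holds with $q=3/4$ and $s=L+m-1$. The bound on $s$ follows from $b\ge a^2$.

For 3), let

$$q_\infty=\lim_{u\downarrow0}\ \sup_{\|v\|=1,\ y\in\mathbb R}\Pr(|v'w(1)-y|<u)\ \ge q_w .$$

If $q_\infty>0$, a sequence of nearly maximizing pairs $(v,y)$ is bounded. By Fatou's lemma, any limit point satisfies $\Pr(v'w(1)=y)\ge q_\infty$. Thus $q_\infty=q_w<1$ in all cases.

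The rank condition gives $\delta>0$ such that each unit $x$ has an index $j<s$ with $\|G_j'x\|\ge\delta$. In $x'\varphi(t+s)$, condition on $\mathfrak F_t$ and on all of $w(t+1),\dots,w(t+s)$ except $w(t+s-j)$. The conditional probability that $|x'\varphi(t+s)|<\alpha$ is then at most the supremum above with $u=\alpha/\delta$. This is at most $q$ for small $\alpha$. □

*Remark 1:* The term $f(t)$ in (5) may contain the tail of any causal impulse response, and any nonlinear feedback acting with delay $s$. If $\varphi(t)=[u(t)\ \cdots\ u(t-n+1)]'$ and $u(\cdot)$ is a scalar ARMA process with monic polynomials, then $[G_0\ \cdots\ G_{n-1}]$ is triangular with unit diagonal. The rank condition therefore holds with $s=n$, wherever the poles lie. □

## III. Convergence of the RLS Algorithm

Let $\tilde\vartheta(t)=\hat\vartheta(t)-\vartheta^\circ$, $\Pi(t)=\mu(1)\cdots\mu(t)$, $\Pi(0)=1$, and $R(t)=P(t)^{-1}/\Pi(t)$. By the matrix inversion lemma, (1) and (2) give

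$$R(t)=R(t-1)+\frac{\varphi(t)\varphi(t)'}{\Pi(t-1)},\qquad R(t)\tilde\vartheta(t)=R(t-1)\tilde\vartheta(t-1).$$

Therefore

$$\tilde\vartheta(t)=R(t)^{-1}P(0)^{-1}\tilde\vartheta(0).\tag6$$

Introduce the adapted matrix

$$Q(t)=P(0)^{-1}+\sum_{i=1}^t\mu_1^{-(i-1)}\varphi(i)\varphi(i)',\qquad\lambda(t)=\lambda_{\min}[Q(t)].$$

The sequence $\lambda(t)$ is nondecreasing, and $R(t)\ge Q(t)$ by (1f). For every forgetting law, it follows that

$$\|\tilde\vartheta(t)\|\le\|P(0)^{-1}\|\,\|\tilde\vartheta(0)\|/\lambda(t).\tag7$$

If $\mu(\cdot)\equiv\mu_1$, then $R=Q$. If also $\tilde\vartheta(0)=P(0)x$ with $\|x\|=1$, the Schwarz inequality gives

$$\|\tilde\vartheta(t)\|\ge x'Q(t)^{-1}x\ge\frac{(x'v)^2}{v'Q(t)v}\qquad\forall v\ne0.\tag8$$

Below, $e_1,\dots,e_n$ is the standard basis, and $\Psi_c(u)=\exp(c\sqrt{\ln^+u})$.

*Definition 2:* Let $c>0$, and let $B(t)\ge1$ be a deterministic sequence with $\ln B(t)=o(t)$. The class $\mathfrak E(s,\alpha,q,c,B)$ consists of the $(s,\alpha,q)$-exciting processes such that

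$$E\,\Psi_c(\|\varphi(t)\|)\le B(t),\qquad\forall t.\tag9$$

□

The upper bounds rest on one pathwise inequality. Put $\ell=s\ln(1/\mu_1)$. Let $x_k$ be a measurably chosen unit eigenvector of $Q((k-1)s)$ for its smallest eigenvalue. Define

$$\xi_k=1-I_{S(x_k,(k-1)s)},\qquad M_k=\max_{i\le ks}\ln^+\|\varphi(i)\|,$$

$$A(h,j)=\{\lambda((h+j)s)\le\lambda(0)e^{\ell h}\},\qquad h\ge1,\ j\ge0.$$

Thus $\xi_k=1$ when block $k$ excites the currently weakest direction. The events $A(h,j)$ decrease with $j$. Under (3), Lemma 1 of the Appendix gives

$$\Pr(\xi_k=1\mid\mathfrak F_{(k-1)s})\ge1-q.\tag{10}$$

There is a constant $C$, depending only on $n,s,\alpha,\mu_1,P(0)$, such that

$$\ell\sum_{i=1}^ji\,\xi_{h+i}\le2(n-1)M_{h+j}+C(h+j)\qquad\text{on }A(h,j).\tag{11}$$

To prove (11), suppose that $A(h,j)$ occurs and that $\xi_{h+i}=1$ for some $1\le i\le j$. Write $Q_-=Q((h+i-1)s)$. Block $h+i$ contains an observation $\varphi$ with $|x_{h+i}'\varphi|\ge\alpha$, and its weight in $Q$ is at least $e^{\ell(h+i-1)}$. Since $\lambda_{\min}[Q_-]\le\lambda(0)e^{\ell h}$,

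$$\frac{\det Q((h+i)s)}{\det Q_-}\ge1+e^{\ell(h+i-1)}\varphi'Q_-^{-1}\varphi\ge\frac{\alpha^2e^{-\ell}}{\lambda(0)}\,e^{\ell i}.$$

The determinant does not decrease over the other blocks. With $k=h+j$, this gives

$$\ln\det Q(ks)\ge\ell\sum_{i=1}^ji\,\xi_{h+i}-O(k).$$

On the other hand, one eigenvalue of $Q(ks)$ is at most $\lambda(0)e^{\ell h}$, and the other $n-1$ are at most $\|P(0)^{-1}\|+ks\,e^{\ell k+2M_k}$. Hence $\ln\det Q(ks)\le2(n-1)M_k+O(k)$, and (11) follows.

*Definition 3:* For a class $\mathfrak C$ of observation processes and $0<p<\infty$, let

$$\mathcal E_p(t)=\sup\frac{E\|\tilde\vartheta(t)\|^p}{\|\tilde\vartheta(0)\|^p}.$$

The supremum is over $\varphi(\cdot)\in\mathfrak C$, all $\mu(\cdot)$ satisfying (1f), and all deterministic $\tilde\vartheta(0)\ne0$. Algorithm (1) is *exponentially convergent in $L^p$* with respect to $\mathfrak C$ if $\limsup_t\mathcal E_p(t)^{1/t}<1$. □

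By (7), $\mathcal E_p(\cdot)$ is bounded. Exponential convergence therefore amounts to a bound $\mathcal E_p(t)\le\beta\nu^t$ with $\nu<1$, as in [1].

To state the rate, let

$$D_q(z)=z\ln\frac z{1-q}+(1-z)\ln\frac{1-z}q .$$

On $[0,1-q]$ this function decreases from $\ln(1/q)$ to $0$. For $n\ge2$, there is thus a unique $z_*\in(0,1-q)$ such that

$$D_q(z_*)=\sigma\sqrt{z_*},\qquad\text{where }\ \sigma=\frac c2\sqrt{\frac{s\ln(1/\mu_1)}{n-1}}.\tag{12}$$

Denote the common value in (12) by $J$. For $n=1$, put $J=\ln(1/q)$.

*Theorem 2:* For every class $\mathfrak E(s,\alpha,q,c,B)$ and every $0<p<\infty$,

$$\limsup_{t\to\infty}\mathcal E_p(t)^{1/t}\le\max\{\mu_1^p,\,e^{-J/s}\}<1.\tag{13}$$

If $B(t)\ge1+\Psi_c(n\alpha/q)$ for all $t$, then

$$\lim_{t\to\infty}\mathcal E_p(t)^{1/t}=\max\{\mu_1^p,\,e^{-J/s}\}.\tag{14}$$

*Proof: Upper bound.* Assume first that $n\ge2$, and put $N=n-1$. Fix $1\le h\le k$, let $j=k-h$, and define

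$$W_m=\sum_{i=1}^mi\,(\xi_{h+i}-z_*),\qquad W_0=0.$$

Let $m$ be the largest index in $[0,j]$ with $W_m\ge0$. Then $W_i-W_m<0$ for $m<i\le j$. If $m<j$, summation by parts gives

$$\sum_{i=m+1}^j(\xi_{h+i}-z_*)=\frac{W_j-W_m}j+\sum_{i=m+1}^{j-1}\Big(\frac1i-\frac1{i+1}\Big)(W_i-W_m)\le0.$$

Consequently

$$A(h,j)\subseteq\bigcup_{m=0}^j(U_m\cap V_m),\tag{15}$$

where

$$U_m=A(h,m)\cap\{W_m\ge0\},\qquad V_m=\Big\{\sum_{i=m+1}^j\xi_{h+i}\le z_*(j-m)\Big\}.$$

Note that $U_m\in\mathfrak F_{(h+m)s}$.

On $U_m$, inequality (11) gives $\ell z_*m^2/2\le2NM_k+Ck$. Taking square roots and using (12),

$$c\sqrt{M_k}\ge Jm-c\sqrt{Ck/(2N)}.$$

By (9), $Ee^{c\sqrt{M_k}}\le\sum_{i\le ks}B(i)=e^{o(k)}$. Markov's inequality yields

$$\Pr(U_m)\le e^{-Jm+o(k)},\tag{16}$$

where $o(k)$ is uniform in $h$, in $m$, and over the class.

By (10), $E[e^{-u\xi_i}\mid\mathfrak F_{(i-1)s}]\le q+(1-q)e^{-u}$ for $u\ge0$. Successive conditioning and optimization over $u$ give the Chernoff bound

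$$\Pr(V_m\mid\mathfrak F_{(h+m)s})\le e^{-D_q(z_*)(j-m)}=e^{-J(j-m)}.\tag{17}$$

From (15)–(17), $\Pr(A(h,k-h))\le e^{-J(k-h)+o(k)}$. Splitting the range of $\lambda(ks)$ at the levels $\lambda(0)e^{\ell h}$, one obtains

$$E\Big[\frac{\lambda(0)}{\lambda(ks)}\Big]^p\le e^{-p\ell k}+\sum_{h=1}^ke^{-p\ell(h-1)}\Pr(A(h,k-h))\le e^{-k\min\{p\ell,J\}+o(k)}.$$

Inequality (13) now follows from (7) and the monotonicity of $\lambda(\cdot)$.

If $n=1$, then (11) remains true with any $N>0$ in place of $n-1$, and the same argument applies. As $N\downarrow0$, one has $\sigma\to\infty$, and the common value in (12) tends to $\ln(1/q)$.

*Lower bound.* Take $\mu(\cdot)\equiv\mu_1$. For a bounded process, $\|Q(t)\|=O(\mu_1^{-t})$, so (6) gives $\|\tilde\vartheta(t)\|\ge\text{const}\cdot\mu_1^t$. Hence the rate is at least $\mu_1^p$ for any class containing a bounded process.

For $n=1$, let the $\varphi(ks)$ be independent, equal to $0$ with probability $q$ and to $\alpha$ otherwise. Set $\varphi(t)=0$ at the remaining times. This bounded process is in the class, and $\tilde\vartheta(t)=\tilde\vartheta(0)$ with probability at least $q^{\lfloor t/s\rfloor}$. This proves (14) for $n=1$.

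For $n\ge2$, use Lemma 2 of the Appendix. With $\tau=0$, it supplies a bounded member of the class. It remains to obtain the term $e^{-J/s}$.

Choose a rational $z\in(0,z_*)$, so that $D_q(z)>\sigma\sqrt z$. Choose $\bar q<q$ close enough to $q$ that $D_{\bar q}(z)>\sigma\sqrt z$. Let $g$ be a positive integer such that $zg$ is an integer. Split the Bernoulli variables $\chi_k$ of Lemma 2 into consecutive groups of size $g$, and call a group *regular* if it contains exactly $zg$ ones. By the standard bounds on binomial probabilities [15, Ch. 11], the probability $\pi_g$ that a group is regular satisfies

$$(g+1)^{-1}e^{-gD_{\bar q}(z)}\le\pi_g\le e^{-gD_{\bar q}(z)}.\tag{18}$$

On an $\mathfrak F_0$ event of probability $\eta>0$, let $\tau$ be the last index of the first irregular group. Off that event, let $\tau=0$. Then, for $k\ge1$,

$$\{\tau\ge k\}\in\mathfrak F_{(k-1)s},\qquad\Pr(\tau\ge k)=\eta\,\pi_g^{\lceil k/g\rceil-1}.$$

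On $\{\tau\ge k\}$ one has $\sum_{i\le k}i\chi_i\le zk^2/2+O(k)$. Property b) of Lemma 2 then gives

$$\Psi_c(\|\varphi(ks)\|)\le e^{\sigma\sqrt z\,k+o(k)},$$

with a deterministic $o(k)$ that does not depend on $\eta$. Together with property a) and (18), this yields

$$E\,\Psi_c(\|\varphi(ks)\|)\le\Psi_c(n\alpha/q)+\eta\,e^{-(D_{\bar q}(z)-\sigma\sqrt z)k+o(k)}.$$

For small $\eta$, the last term is at most $1$ for every $k$, so the process belongs to the class. By property c),

$$\liminf_t\mathcal E_p(t)^{1/t}\ge\lim_t\Pr(\tau\ge\lceil t/s\rceil)^{1/t}=\pi_g^{1/(gs)}.$$

Let $g\to\infty$, then $\bar q\uparrow q$, then $z\uparrow z_*$. By (18), the right-hand side tends to $e^{-J/s}$. □

*Corollary 1:*

1) Consider a class of $(s,\alpha,q)$-exciting processes on which, for some $\gamma>0$, $\ln^+E\|\varphi(t)\|^\gamma=o(t^2)$ uniformly. Then

$$\limsup_t\mathcal E_p(t)^{1/t}\le\max\{\mu_1^p,q^{1/s}\}.$$

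2) For $\mathfrak M(a,b,d)$, put $\omega=a^2/((1+2d)b)$. Then

$$\limsup_t\mathcal E_p(t)^{1/t}\le\max\{\mu_1^p,e^{-\omega/11}\}.$$

If $b\ge4n^2a^2$, then also $\liminf_t\mathcal E_p(t)^{1/t}\ge\max\{\mu_1^p,e^{-12\omega}\}$.

3) Let $\varphi(t)=f_0(t)+\sum_{j=0}^{t-1}G_jw(t-j)$, with deterministic $G_j$ and $\mathfrak F_0$ measurable $f_0(t)$. Let $w(\cdot)$ and $G_0,\dots,G_{s-1}$ be as in Theorem 1, part 3). Suppose that, for some $\gamma\in(0,1]$,

$$E\|w(1)\|^\gamma<\infty,\qquad\ln^+\|G_t\|=o(t^2),\qquad\ln^+E\|f_0(t)\|^\gamma=o(t^2).$$

Then $\limsup_t\mathcal E_p(t)^{1/t}\le\max\{\mu_1^p,q_w^{1/s}\}$. If $w(1)$ has a density, this bound equals $\mu_1^p$.

*Proof:* For 1), put $X=\ln^+\|\varphi(t)\|$ and $y=(1+\ln Ee^{\gamma X})^{1/2}$, so that $1\le y=o(t)$. Since $c\sqrt X\le\gamma X/y+c^2y/(4\gamma)$, Jensen's inequality gives

$$Ee^{c\sqrt X}\le\exp\big[(1+c^2/(4\gamma))\,y\big]=e^{o(t)}.$$

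Thus (13) applies for every $c$, and $J\to\ln(1/q)$ as $c\to\infty$.

The upper bounds in 2) and 3) follow from 1) and Theorem 1. In 2), use $\frac13\ln\frac43>\frac1{11}$. In 3), use the subadditivity of $\|\cdot\|^\gamma$ and let $q\downarrow q_w$.

For the lower bound in 2), let $u=2a^2/b\le1/2$. Consider a random vector equal to $\sqrt{a/u}\,e_n$ with probability $u$. Otherwise it equals $\sqrt{(n-1)a/(1-u)}\,e_j$, with $j$ uniform on $\{1,\dots,n-1\}$, or zero if $n=1$. Its second moment matrix is $aI$, and its fourth moment is $a^2/u+(n-1)^2a^2/(1-u)\le b$.

Hold independent copies of this vector constant over consecutive intervals of length $\lceil d\rceil$. The resulting process is bounded, and $\sum\rho_m^{1/2}\le\lceil d\rceil-1<d$. By (8) with $x=v=e_n$, the error stays above a positive constant until the direction $e_n$ first appears. The rate is therefore at least $(1-u)^{1/\lceil d\rceil}\ge e^{-2u/\lceil d\rceil}\ge e^{-12\omega}$. □

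Part 2) contains Theorem 2 of [1]. For $b\ge4n^2a^2$, it also determines the best decay exponent in that theorem up to an absolute factor.

*Remark 2:* Exponential convergence, without the exact rate, persists when the constant $1-q$ in block $k$ is replaced by an $\mathfrak F_{(k-1)s}$ measurable variable $p_k\in[0,1]$. It suffices to have (9) and, for some $\eta>0$,

$$\Pr\Big(\sum_{k=2h+1}^{3h}p_k<\eta h\Big)=O(e^{-\eta h}).\tag{19}$$

Indeed, Lemma 1 gives $E\exp\sum_{k=2h+1}^{3h}(p_k/2-\xi_k)\le1$. Hence $\sum_{k=2h+1}^{3h}\xi_k>\eta h/4$ outside an event of exponentially small probability. On $A(h,2h)$, inequality (11) then forces $\ell\eta h^2/4\le2(n-1)M_{3h}+3Ch$, which is exponentially unlikely by (9). So $\Pr(A(h,2h))$ decays exponentially, and (7) applies.

This version covers the excitation condition of [7]. Put $\bar\varphi=\varphi/(1+\|\varphi\|^2)^{1/2}$ and

$$a_k=\frac1{1+s}\,\lambda_{\min}E\Big[\sum_{i=(k-1)s+1}^{ks}\bar\varphi(i)\bar\varphi(i)'\ \Big|\ \mathfrak F_{(k-1)s}\Big].$$

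That condition asks that $E\prod_{k=i+1}^{i+h}(1-a_k)$ decay exponentially in $h$, uniformly in $i$. For the bounded process $\bar\varphi(\cdot)$, one can take $\alpha^2=\eta$ and $p_k=\max\{a_k-\eta,0\}$. Since $a_k\le s/(1+s)$, one has $1-a_k\ge e^{-(1+s)a_k}$, and Markov's inequality gives (19) for small $\eta$. Finally, replacing $\bar\varphi$ by $\varphi$ can only increase $Q(t)$.

The inclusion is strict. Take $\varphi(t)=[u(t)\ u(t-1)]'$ with $u(\cdot)$ a Gaussian random walk. Corollary 1 gives a rate at most $\mu_1^p$. However, the direction $[1\ \ {-1}]'$ shows that $Ea_k\to0$, so the condition of [7] fails. This comparison concerns only the noise-free problem, since [7] also provides tracking bounds. □

The next theorem shows that the restrictions on the size of the observations are sharp.

*Theorem 3:* Let $n\ge2$, and fix $s,\alpha,q,p$.

1) Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing. Consider the classes of $(s,\alpha,q)$-exciting processes with $\sup_tE\Psi(\|\varphi(t)\|)\le b$. Algorithm (1) is exponentially convergent in $L^p$ for every finite $b$ if and only if

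$$\liminf_{u\to\infty}\frac{\ln\Psi(u)}{\sqrt{\ln u}}>0.\tag{20}$$

2) Put

$$\kappa_*=\frac{(1-q)\ln(1/\mu_1)}{4s(n-1)},$$

and consider $(s,\alpha,q)$-exciting processes with $\limsup_tt^{-2}\ln^+\|\varphi(t)\|\le\kappa$ a.s. If $0\le\kappa<\kappa_*$, then every such process satisfies

$$\limsup_t\|\tilde\vartheta(t)\|^{1/t}\le\mu_1^{\,1-\sqrt{\kappa/\kappa_*}}\quad\text{a.s.}$$

If $\kappa>\kappa_*$, there is such a process for which, with $\mu(\cdot)\equiv\mu_1$ and a suitable $\tilde\vartheta(0)$, the error is almost surely bounded away from zero.

*Proof:* If (20) holds, then $\Psi_c\le\text{const}\cdot\Psi$ for some $c>0$, and Theorem 2 applies.

Suppose that (20) fails. Apply Lemma 2 with $\bar q=q/2$. By property b), there is a constant $C_1$, independent of $\tau$, such that $\|\varphi(ks)\|\le e^{C_1k^2}$ for $k\le\tau$. Choose $u_j\to\infty$ with $\ln\Psi(u_j)=o(\sqrt{\ln u_j})$. Passing to a subsequence, assume that the integers $k_j=\lfloor(\ln u_j/C_1)^{1/2}\rfloor$ are distinct and satisfy $k_j\ge j^2$.

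Let $\tau$ be $\mathfrak F_0$ measurable, equal to $k_j$ with probability $2^{-j}/\Psi(u_j)$ for $j\ge1$, and equal to $0$ otherwise. Then $E\Psi(\|\varphi(t)\|)\le1+\Psi(n\alpha/q)$ for all $t$. By property c),

$$E\|\tilde\vartheta(k_js)\|^p\ge C_0^{-p}\,2^{-j}/\Psi(u_j)=e^{-o(k_j)}.$$

Convergence is therefore not exponential, and 1) is proven.

For 2), let $\kappa<\kappa_*$, fix $0<v<1-\sqrt{\kappa/\kappa_*}$, and put $h=\lceil vk\rceil$. By (10), Azuma's inequality and the Borel–Cantelli lemma,

$$\liminf_kk^{-2}\sum_{i=1}^{k-h}i\,\xi_{h+i}\ge(1-q)(1-v)^2/2\quad\text{a.s.}$$

Also, $\limsup_kM_k/k^2\le\kappa s^2$. If $A(h,k-h)$ occurred for infinitely many $k$, then (11) would give $(1-v)^2\le\kappa/\kappa_*$, contrary to the choice of $v$. Hence $\lambda(ks)>\lambda(0)e^{\ell vk}$ for all large $k$. The bound follows from (7) on letting $v$ increase to $1-\sqrt{\kappa/\kappa_*}$.

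If $\kappa>\kappa_*$, use Lemma 2 with $\tau=\infty$. By the strong law, $k^{-2}\sum_{i\le k}i\chi_i\to(1-\bar q)/2$. Property b) then gives

$$\limsup_tt^{-2}\ln^+\|\varphi(t)\|\le\kappa_*\frac{1-\bar q}{1-q},$$

which is below $\kappa$ for $\bar q$ close to $q$. Property c) completes the proof. □

The counterexamples above use observations that depend strongly on the past. Under $\phi$-mixing, however slow, no restriction on size is needed.

*Theorem 4:* Let $\mathfrak C$ be closed under the shift $\varphi(\cdot)\mapsto\varphi(\cdot+1)$, and suppose that $\sup_{\mathfrak C}\rho_m\to0$. For each $0<p<\infty$, the following are equivalent:

1) condition (4) holds throughout $\mathfrak C$, with common $s$, $\alpha>0$ and $q_0<1$;

2) algorithm (1) is exponentially convergent in $L^p$ with respect to $\mathfrak C$;

3) $\mathcal E_p(t)\to0$.

*Proof:* Assume 1), and take $T$ from Lemma 3. The interval $(\lceil t/2\rceil,t]$ contains $\lfloor t/(2T)\rfloor$ disjoint windows of length $T$. By successive conditioning,

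$$\Pr\big(\lambda(t)<\mu_1^{-t/2}\alpha^2/4\big)\le2^{-\lfloor t/(2T)\rfloor}.$$

Since $\lambda(t)\ge\lambda(0)$ always, (7) gives 2). Clearly 2) implies 3).

Assume 3). Put $C_2=\|P(0)\|(1+\|P(0)^{-1}\|)$, choose $s$ with $C_2^p\,\mathcal E_p(s)\le1/2$, and set $\alpha^2=\mu_1^s/s$. Take $\mu(\cdot)\equiv\mu_1$ and $\tilde\vartheta(0)=P(0)x$, where $\|x\|=1$. On $S(x,0)$ one has $x'Q(s)x\le1+\|P(0)^{-1}\|$, so (8) gives $\|\tilde\vartheta(s)\|\ge\|\tilde\vartheta(0)\|/C_2$. Hence $\Pr(S(x,0))\le1/2$. Shift invariance extends this bound to every $t$. □

*Remark 3:* For the normalized LMS algorithm with $\phi$-mixing observations, a necessary and sufficient condition in terms of $\bar\varphi(\cdot)$ is given in [7]. Theorem 4 is a counterpart for RLS. Condition (4) involves no normalization, so large components in some directions do not count against the excitation of the others. □

## IV. Concluding Remarks

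For noise-free data and a constant parameter, the convergence theorem of [1] extends to every finite $p$, to arbitrary forgetting laws satisfying (1f), and to conditionally exciting observations that need not be mixing or bounded in probability. For $n\ge2$, the critical moment function is $\exp(c\sqrt{\ln^+\|\varphi\|})$, and (14) gives the worst-case rate at this scale. With any bounded positive moment, the rate is at most $\max\{\mu_1^p,q^{1/s}\}$.

The rate (14) is exact for the class, and individual processes may converge faster. The case $\kappa=\kappa_*$ of Theorem 3 is not decided. Noise and parameter drift are not treated, since they also require bounds on the moments of $P(t)$.

## Appendix

### Auxiliary Results on the Small-Ball Notion

*Lemma 1:* Suppose that $\Pr(S(x,t)\mid\mathfrak F_t)\le q$ a.s. for each deterministic unit $x$, where $q$ may be $\mathfrak F_t$ measurable. Then the same bound holds for every $\mathfrak F_t$ measurable unit vector $x$.

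*Proof:* The claim is immediate if $x$ takes countably many values. In general, choose such vectors $x^{(j)}\to x$. The inequalities defining $S$ are strict, so $I_{S(x,t)}\le\liminf_jI_{S(x^{(j)},t)}$. The conditional Fatou lemma concludes the proof. □

The next lemma constructs observations that excite each fixed direction, yet are all nearly orthogonal to one random direction. A related degeneracy is known for autoregressions with repeated explosive roots [10], [12].

*Lemma 2:* Let $n\ge2$, $0<\bar q<q<1$, $\mu(\cdot)\equiv\mu_1$ and $\tilde\vartheta(0)=P(0)e_n$. There exist a constant $C_0$, a filtration with a uniform $\mathfrak F_0$ measurable random variable, and variables $\chi_k\in\{0,1\}$, with the following properties. Each $\chi_k$ is $\mathfrak F_{ks}$ measurable and independent of $\mathfrak F_{(k-1)s}$, and $\Pr(\chi_k=0)=\bar q$.

For every random $\tau\in\{0,1,\dots,\infty\}$ with $\{\tau\ge k\}\in\mathfrak F_{(k-1)s}$ for all $k\ge1$, there is an $(s,\alpha,q)$-exciting process, vanishing outside the multiples of $s$, such that almost surely:

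a) $\|\varphi(ks)\|\le n\alpha/q$ for $k>\tau$;

b) $\displaystyle\ln^+\|\varphi(ks)\|\le\frac{\ell}{2(n-1)}\sum_{i=1}^ki\chi_i+C_0k\ln(k+1)$ for $1\le k\le\tau$;

c) $\|\tilde\vartheta(t)\|\ge1/C_0$ for $t\le\tau s$.

*Proof:* Every unit vector $x$ has a coordinate of modulus at least $n^{-1/2}$. Therefore, if $\zeta$ is uniform on $[-H,H]^n$,

$$\Pr(|x'\zeta+y|<\alpha)\le\alpha\sqrt n/H,\qquad\forall y\in\mathbb R.\tag{21}$$

Let $\zeta_k$ be uniform on the cube with $H=\alpha\sqrt n/(q-\bar q)$. Let $\zeta_k^0$ be uniform on the cube of half-width $\alpha\sqrt n/q$. Take all the $\chi_k,\zeta_k,\zeta_k^0$ and the initial uniform variable independent. Let $\mathfrak F_t$ be generated by the initial variable and the triples with $ks\le t$.

First construct the process $\varphi^*$ corresponding to $\tau=\infty$. Let $t_1<t_2<\cdots$ be the times $ks$ with $\chi_k=1$, and put $\varphi^*(t)=0$ at all other times. Set

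$$N=n-1,\qquad L_0=\frac{2nH}{1-2^{-1/N}},\qquad\delta_l=\frac{\mu_1^{t_l/2}}l,\qquad L_l=\frac{L_0}{\delta_l}\prod_{i=1}^l\delta_i^{-1/N}.$$

The $\delta_l$ decrease, and $\delta_l\le1/l$. Hence, for $l\ge1$,

$$L_l\ge L_0/\delta_l,\qquad L_{l+1}\ge2^{1/N}L_l,\qquad L_{l+N}\ge L_l/\delta_l.\tag{22}$$

Start from $v_0=e_n$. At time $t_l=ks$, choose $j\in\{1,\dots,N\}$ with $j\equiv l\pmod N$, and define

$$\varphi^*(t_l)=L_l\big(e_j-(e_j'v_{l-1})e_n\big)+\zeta_k,$$

$$v_l=v_{l-1}+\Delta_le_j,\qquad\Delta_l=-\frac{\zeta_k'v_{l-1}}{L_l+e_j'\zeta_k}.$$

Then $e_n'v_l=1$ and $\varphi^*(t_l)'v_l=0$.

If $\|v_{l-1}\|_\infty\le1$, then $|\Delta_l|\le2nH/L_l$, because $L_l\ge2H$. By (22), $\sum_{i\ge l}2nH/L_i\le L_0/L_l\le1$. Induction therefore gives, for all $l\ge1$,

$$\|v_l\|_\infty\le1,\qquad\sum_{i\ge l}|\Delta_i|\le L_0/L_l .$$

In particular, $v_l$ converges to a vector $v$ with $e_n'v=1$ and $\|v\|_\infty\le1$.

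The coordinate changed at step $l$ is next changed at step $l+N$. Using (22) again,

$$|\varphi^*(t_l)'v|=|\varphi^*(t_l)'(v-v_l)|\le L_l\frac{L_0}{L_{l+N}}+H\frac{L_0}{L_{l+1}}\le(L_0+H)\delta_l .$$

The matrix $Q(t)$ formed from $\varphi^*$ thus satisfies

$$v'Q(t)v\le n\|P(0)^{-1}\|+(L_0+H)^2\sum_{l\ge1}l^{-2},\qquad\forall t.$$

By (8) with $x=e_n$, property c) holds for $\varphi^*$ at all times.

Next, $\|\varphi^*(t_l)\|\le\sqrt2L_l+H\sqrt n\le2L_l$. If $t_l=ks$, then $l\le k$ and

$$\ln L_l=\frac\ell{2N}\sum_{i=1}^ki\chi_i+\frac{\ln l!}N+\frac{\ell k}2+\ln(lL_0).$$

This gives property b) for $\varphi^*$.

For general $\tau$, put $\varphi(ks)=\varphi^*(ks)$ if $k\le\tau$, and $\varphi(ks)=\zeta_k^0$ otherwise. Properties a)–c) follow at once.

It remains to verify (3). The window $(t,t+s]$ contains exactly one multiple $ks$ of $s$, and $\mathfrak F_t=\mathfrak F_{(k-1)s}$. By construction, $\varphi^*(ks)=\chi_k(f_k+\zeta_k)$ with an $\mathfrak F_t$ measurable $f_k$. The event $\{\tau\ge k\}$ is also in $\mathfrak F_t$. On this event, (21) bounds the conditional probability of $S(x,t)$ by $\bar q+\alpha\sqrt n/H=q$. On its complement, (21) applied to $\zeta_k^0$ gives the same bound. □

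The last lemma uses the counting argument of sample compression [13] and of the scenario approach [14].

*Lemma 3:* Suppose that (4) holds and that $\rho_m\le\bar\rho_m\to0$. Then there is an integer $T$, depending only on $n,s,q_0$ and $\{\bar\rho_m\}$, such that for every $t\ge0$

$$\Pr\Big(\lambda_{\min}\Big[\sum_{i=t+1}^{t+T}\varphi(i)\varphi(i)'\Big]\le\frac{\alpha^2}4\ \Big|\ \varphi(1),\dots,\varphi(t)\Big)\le\frac12 .$$

*Proof:* Choose $g>n$ with $(2gs+2n)^nq_0^{\,g-n}\le1/4$. Then choose $m$ with $g\bar\rho_m\le1/4$, and put $T=g(m+s)$. Split $(t,t+T]$ into $g$ intervals of length $m+s$, and let $Y_l$ consist of the last $s$ observations in interval $l$. Consider the polytope

$$\mathcal K=\{x:\ \|x\|_\infty\le1,\ \ |x'\varphi|\le\alpha/2\ \text{ for all }\varphi\text{ in }Y_1,\dots,Y_g\}.$$

On the event in the statement, $\mathcal K$ contains a unit vector. By convexity of the norm, it then has a vertex $v$ with $\|v\|\ge1$.

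Suppose first that the $Y_l$ are independent. A vertex is the unique solution of $n$ of the $2gs+2n$ boundary equations. Fix such a choice of equations, and condition on the at most $n$ blocks they involve. This determines $v$. If $\|v\|\ge1$ and $v\in\mathcal K$, every remaining block leaves $v/\|v\|$ unexcited at level $\alpha$. By (4), this has probability at most $q_0^{\,g-n}$. A union bound over the choices of equations gives probability at most $1/4$.

In general, the conditional law of $Y_l$, given all observations preceding interval $l$, is almost surely within total variation distance $\bar\rho_m$ of its marginal law. Replace these conditional laws by the marginals one at a time, starting with $l=g$. The conditional probability that $\mathcal K$ has such a vertex changes by at most $g\bar\rho_m\le1/4$ in total. □
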